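# Quasi-Uniform Manifold Reconstruction from Scattered Data by Gradient Descent from an Arbitrary Subsample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Manifold Locally Optimal Projection (MLOP) of Faigenbaum-Golovin and Levin moves $I$ points by gradient descent, under attraction to the data and mutual repulsion. Its main theorem asserts convergence to a local minimizer, which leaves open whether the limit covers the manifold. We modify both terms of the cost function and prove that every local minimizer within reach of the descent is a reconstruction of optimal order. Let the data have fill-distance $h$ and noise $O(h^k)$ on a closed connected $C^k$ manifold of unknown dimension $d$, where $k\ge2$. From any slightly perturbed subsample, even one concentrated at a single point, the iterations converge almost surely to a nondegenerate local minimizer. Its points lie within $O(h^k)$ of the manifold, and their separation and fill-distance are both of order $I^{-1/d}$. A deterministic variant attains the same bounds in polynomially many steps. The main tool is a maximum principle that excludes holes in stable configurations on an arbitrary closed connected manifold.

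**Keywords:** Manifold reconstruction, Locally optimal projection, Quasi-uniform points, Non-convex optimization, Maximum principle

## 1 Introduction

High-dimensional data are often modeled as an uneven, noisy sample $P=\{p_j\}_{j=1}^J$ of a $d$-dimensional manifold $\mathcal M\subset\mathbb R^n$. For later computations it is useful to replace $P$ by a set $Q=\{q_i\}_{i=1}^I$ that is close to $\mathcal M$ and *quasi-uniform*: its points are at least $cI^{-1/d}$ apart, and it leaves no hole of radius larger than $CI^{-1/d}$.

The Locally Optimal Projection [2] seeks such a set on a surface by balancing attraction and repulsion. Faigenbaum-Golovin and Levin [1] extended it to high dimension. They state almost sure convergence to a local minimizer [1, Theorem 4.3], and an error of $O(h^2)$ for noise-free data [1, Theorem 4.4]. In their experiments, points that start in one small region spread over the whole manifold. Their theorems do not explain this, since a local minimizer might have clusters or holes.

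Accuracy and distribution have mostly been studied separately (Table 1). Local polynomial methods reach the order $h^k$ when $d$ is known [3, 4], and statistical methods average out random noise [5, 6]. On a known manifold, quasi-uniformity holds for *global* minimizers of hypersingular Riesz energies [7], also after truncating the interaction [8], and for greedy sequences [9]. Global minimizers of the Green energy are well separated [10]. Randol [11] proves equidistribution of repelling points on certain special manifolds. Results on particle descent, such as [12, 13], concern averaged errors or limiting measures. We know of no published theorem that gives optimal separation and covering for all local minimizers of a pair energy on a general manifold.

**Table 1.** Guarantees for reconstruction and for point distribution.

| Work | Manifold | Guarantee applies to | Error | Optimal separation and covering |
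|---|---|---|---|---|
| [1] | sampled | stationary points, weak repulsion | $h^2$ | not proved |
| [3, 4] | sampled, $d$ known | local polynomial fits | $h^k$ | not considered |
| [7, 8] | known | global minimizers | – | both |
| [10] | known | global minimizers | – | separation |
| This paper | sampled, $d$ unknown | all local minimizers in a sublevel set containing every subsample | $h^k$ | both |

We prove such a theorem when the manifold is known only through its samples and the points move freely in $\mathbb R^n$ (Theorem 4.1). The order $h^k$ is not new by itself. What is new is that a local descent attains it together with quasi-uniformity, from any subsample.

Several ingredients come from earlier work. The attraction uses regularized Christoffel functions [14], which we estimate by the norming-set method [15]. Separation through superharmonicity goes back to an argument of Lieb for Coulomb systems (see [16]). The covering proof is in the spirit of elliptic equations that hold only where the gradient is large [17]. Saddle points are avoided as in [18].

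## 2 The Reconstruction Method

Let $\mathcal M\subset\mathbb R^n$ be a compact connected $C^k$ manifold without boundary, with $k\ge2$, dimension $d\ge1$ and reach larger than $\tau$. In a ball of fixed radius about each $x\in\mathcal M$, it is a graph
$$\psi_x(\xi)=x+\xi+g_x(\xi),\qquad \xi\in T_x\mathcal M,\quad g_x(\xi)\perp T_x\mathcal M .$$
Here $g_x(0)=0$, $\nabla g_x(0)=0$, and the derivatives of $g_x$ up to order $k$ are bounded uniformly in $x$. We write $|\cdot|$ for Euclidean and operator norms, and put $\delta=h^k$.

**Definition 1.** $P$ is an *$h$-$\rho$ set with noise level $\sigma$* if

1. $\operatorname{dist}(x,P)<h$ for all $x\in\mathcal M$;
2. $\#(P\cap\bar B(y,th))\le\rho t^d$ for all $y\in\mathbb R^n$ and $t\ge1$;
3. $\operatorname{dist}(p,\mathcal M)<\sigma\delta$ for all $p\in P$.

The noise need not be random.

**Attraction.** Let $P_j=P\cap\bar B(p_j,10k^2h)$, and set
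$$\Phi_j(q)=\big((q-p_j)^{\otimes l}\big)_{l=0}^{k-1},\qquad \Sigma_j=\delta^2\mathrm{Id}+\sum_{p\in P_j}\Phi_j(p)\Phi_j(p)^{\mathsf T},\qquad u_j=\Phi_j^{\mathsf T}\Sigma_j^{-1}\Phi_j .$$
With the weights $w_j(q)=(1-|q-p_j|^2/(9h^2))_+^4$, define
$$u=\frac{1+\sum_jw_ju_j}{\sum_jw_j},$$
and let $u=\infty$ where all the weights vanish. Near $\mathcal M$, this function is comparable to $1+\operatorname{dist}(\cdot,\mathcal M)^2/\delta^2$ (Lemma 3.1).

**Repulsion.** Given radii $r\le\ell/2$, let $K(z)=\eta(|z|)$, where
$$\eta(t)=\int_t^\infty s^{1-d}\chi(s)\,ds,\qquad \chi(s)=\alpha(s)(1-s/\ell)_+^2,\qquad \alpha(s)=1-\big(1-(s/r)^d\big)_+^2 .$$
This is the Coulomb kernel of dimension $d$, softened below $r$ and cut off at $\ell$. The value of $d$ is read from the data (Proposition 3.2).

We have $\nabla K(z)=-a(|z|)z$ with $a(t)=t^{-d}\chi(t)$. The function $a$ is $C^{1,1}$, and $|a^{(m)}(t)|\le C\max(t,r)^{-d-m}$ for $m\le2$. Hence $K\in C^{2,1}(\mathbb R^n)$ and
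$$|\nabla^mK(z)|\le C\max(|z|,r)^{2-d-m},\qquad m=1,2,3. \tag{1}$$
For $m=3$ this bounds the local Lipschitz constant of $\nabla^2K$.

The cost function is
$$G(Q)=\delta\sum_{i=1}^Ie^{u(q_i)}+\frac1I\sum_{i<i'}K(q_i-q_{i'}). \tag{2}$$

**Parameters.** Throughout, $P$ satisfies Definition 1, and
$$h\le h_0,\qquad I_0\le I\le J^{k-1},\qquad r=\theta I^{-1/d},\qquad \sqrt r\,\log(1/r)\le\ell\le\frac{\tau}{2\sqrt d}. \tag{3}$$
The positive constants $c,C$ depend only on $d,k,\rho,\sigma,\tau$, the volume of $\mathcal M$ and the bounds for the charts $\psi_x$. We fix $\theta\in(0,\theta_0]$, where $\theta_0\le1$ is such a constant. The constants $C_\theta,h_0,I_0$ may also depend on $\theta$. None depends on $n,h,I$ or $\ell$. Since $J\le Ch^{-d}$, we have
$$r\ge c\,\theta\,\delta/h. \tag{4}$$
Finally, put $L=I^2h^{-3k-1}$.

> **Algorithm 1.**
> 1. Select any $I$ points of $P$, with repetitions allowed. Move each by an independent uniform vector in $B(0,\delta)$ to obtain $Q^{(0)}$.
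> 2. Independently, draw one vector $\zeta$ uniformly from the ball of radius $r$ in $\mathbb R^{nI}$. Put $G_\zeta(Q)=G(Q)-\langle\zeta,Q\rangle$.
> 3. Iterate $Q^{(t+1)}=Q^{(t)}-\gamma\nabla G_\zeta(Q^{(t)})$, with a fixed step $0<\gamma\le1/(2L)$.

Compared with MLOP, the cost changes in three ways:

1. The attraction follows the curvature of $\mathcal M$ and confines the points to a thin tube.
2. The repulsion is subharmonic on $\mathcal M$ outside a small core, and strongly superharmonic near its center.
3. A small linear term makes the critical points nondegenerate.

**Remark 2.1.** Some change is necessary. The attraction in [1] is $\sum_{i,j}\varphi(|q_i-p_j|^2)$, where $\varphi(s)=\sqrt{s+\epsilon}\,e^{-s/h_1^2}$ and $\epsilon$ is fixed. This $\varphi$ is strictly decreasing when $h_1^2<2\epsilon$. Suppose also that the affine span of $P$ has dimension less than $n-I$. Then $P\cup Q$ lies in a hyperplane for every $Q$. Translating $Q$ normally to it lowers the attraction term and preserves the repulsion term. So that cost, with exact Euclidean distances, has no local minimizer, and [1, Theorem 4.3] needs additional hypotheses.

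## 3 Practical Details

### 3.1 Measuring the Distance to the Manifold

We use Kellogg's inequality [20]: a polynomial $T$ of degree at most $m$ on a ball of radius $R$ satisfies $\sup|\nabla T|\le m^2R^{-1}\sup|T|$. By duality it also holds for polynomials with values in a normed space.

**Lemma 3.1.** *Suppose $u(q)<\infty$. Let $x$ be the point of $\mathcal M$ nearest to $q$, and put $\nu=q-x$ and $b=1+|\nu|/\delta$.*

*(a) $u(q)\ge cb^2$.*

*(b) If $|\nu|\le h$, the derivative of order $m=0,1,2$ of $\xi\mapsto u(\psi_x(\xi)+\nu)$ at $0$ is bounded by $Cb^2h^{-m}$. Also $|\nabla^mu(q)|\le Cb^2\delta^{-m}$ for $m\le3$.*

*(c) If $|\nu|\le ch$ and $u(q)\ge C$, then $|\nabla u(q)|\ge1/\delta$.*

*Proof.* Only indices with $|q-p_j|\le3h$ matter, and there are at most $C$ of them. Put $\|Y\|_j^2=Y^{\mathsf T}\Sigma_j^{-1}Y$. Then
$$u_j=\|\Phi_j\|_j^2,\qquad \|Y\|_j\le|Y|/\delta,\qquad \|\Phi_j(p)\|_j\le1\quad(p\in P_j).$$

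(a) Suppose $\nu\ne0$. Let $\pi$ be the projection onto $T_x\mathcal M$, and let $\tilde g$ be the Taylor polynomial of $g_x$ of degree $k-1$. The polynomial
$$f(y)=\big\langle \nu/|\nu|,\;y-x-\tilde g(\pi(y-x))\big\rangle$$
satisfies $f(q)=|\nu|$, and $|f|\le C\delta$ on $P_j$. It has degree at most $k-1$, has bounded coefficients, and depends on $d+1$ orthonormal coordinates. Hence $f=\langle\mathbf c,\Phi_j\rangle$ with $|\mathbf c|\le C$. By Cauchy–Schwarz,
$$|\nu|^2\le u_j(q)\,\mathbf c^{\mathsf T}\Sigma_j\mathbf c=u_j(q)\Big(\delta^2|\mathbf c|^2+\sum_{p\in P_j}f(p)^2\Big)\le C\delta^2u_j(q). \tag{5}$$
The resulting bound is trivial for $\nu=0$. Together with $\sum_jw_j\le C$, it proves (a).

(b) Let $T$ be the Taylor polynomial of $\Phi_j\circ\psi_x$ of degree $k-1$, and let $E=\{|\xi|\le4k^2h\}$. On $E$ we have $\|\Phi_j\circ\psi_x-T\|_j\le C$.

Let $\xi^*$ maximize $\|T\|_j$ on $E$. Choose $\xi'$ within $2h$ of $\xi^*$ such that $\bar B(\xi',2h)\subset E$, and choose $p\in P$ within $h$ of $\psi_x(\xi')$. Then $|p-p_j|\le(8k^2+5)h$, so $p\in P_j$. The point of $\mathcal M$ nearest to $p$ is $\psi_x(\xi)$ with $|\xi-\xi'|\le2h$. It is within $\sigma\delta$ of $p$, so $\|T(\xi)\|_j\le C$. Since $\xi\in E$ and $|\xi-\xi^*|\le4h$, Kellogg's inequality gives
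$$\|T(\xi^*)\|_j\le C+(1-1/k)^2\|T(\xi^*)\|_j .$$
Thus $\|T\|_j\le C$ on $E$. Applying the inequality again,
$$\|\nabla^m(\Phi_j\circ\psi_x)(0)\|_j\le Ch^{-m},\qquad m=0,1,2. \tag{6}$$
In the case $m=k=2$, this follows instead from $\|Y\|_j\le|Y|/\delta$.

Replacing $\psi_x$ by $\psi_x+\nu$ changes the left side of (6) by at most $C|\nu|/\delta$. Also $\|\nabla^m\Phi_j(q)\|_j\le C/\delta$ for $m\ge1$. The product rule now gives both claims for each $u_j$. They pass to $u$ because $\sum_jw_j(q)\ge c$ and $|\nabla^mw_j|\le Ch^{-m}$.

(c) Write $\partial_\nu=\langle\nu,\nabla\rangle$. Taylor's formula gives $\partial_\nu\Phi_j(q)=\Phi_j(q)-\Phi_j(x)+O(|\nu|^2)$. Since $\|\Phi_j(x)\|_j\le C$ and $\|\Phi_j(q)\|_j\le Cb$,
$$\partial_\nu u_j(q)\ge2u_j(q)-Cb-Cb^2|\nu| .$$
Including the derivatives of the weights, we obtain
$$\partial_\nu u(q)\ge2u(q)-Cb-Cb^2|\nu|/h .$$
If $u(q)$ is large, then so is $b$, by (b). If also $|\nu|/h$ is small, (a) gives $\partial_\nu u(q)\ge cb^2$. As $|\nu|\le b\delta$, it follows that $|\nabla u(q)|\ge cb/\delta\ge1/\delta$. ∎

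### 3.2 Finding the Intrinsic Dimension

**Proposition 3.2.** *The matrix with columns $p-p_1$, $p\in P_1$, has exactly $d$ singular values larger than $h/2$.*

*Proof.* Let $x\in\mathcal M$ be nearest to $p_1$. There are at most $C$ columns, and each has a normal component $O(h^2)$ at $x$. So all singular values after the $d$-th are $O(h^2)$. For each unit tangent vector $e$, a data point $p$ within $h$ of $\psi_x(3he)$ belongs to $P_1$ and satisfies $\langle e,p-p_1\rangle\ge h$. So the $d$-th singular value is at least $h$. ∎

## 4 Main Results

Let $\mathcal S=\{Q:G(Q)\le I^2\}$. We write $\nabla_iG$ and $\nabla_i^2G$ for derivatives with respect to $q_i$ alone.

**Definition 2.** A configuration $Q\in\mathcal S$ is *stable* if $|\nabla_iG(Q)|\le r$ and $\nabla_i^2G(Q)\succeq-\mathrm{Id}$ for every $i$.

Every local minimizer of $G$ or $G_\zeta$ that lies in $\mathcal S$ is stable. Stability is a weaker property, since it is approximate and tests one point at a time.

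**Theorem 4.1 (Convergence to a quasi-uniform reconstruction).** *Under the assumptions of Section 2, every stable configuration satisfies*
$$\max_i\operatorname{dist}(q_i,\mathcal M)\le C_\theta h^k,\qquad \min_{i\ne i'}|q_i-q_{i'}|\ge\tfrac\theta4I^{-1/d},\qquad \max_{y\in\mathcal M}\operatorname{dist}(y,Q)\le C_\theta I^{-1/d}. \tag{7}$$
*For every initial subsample, Algorithm 1 converges almost surely to a nondegenerate local minimizer of $G_\zeta$ that satisfies (7). The convergence is eventually linear.*

The last two orders in (7) are optimal for points on $\mathcal M$, by comparison of volumes. The first is optimal under Definition 1, because two concentric spheres whose radii differ by $\sigma h^k/2$ admit the same data.

We prove the convergence in Subsection 4.1, and (7) in Subsections 4.2 and 4.3.

### 4.1 Convergence to a Local Minimizer

We recall a consequence of the stable manifold theorem [21].

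**Theorem 4.2.** *Let $z$ be a hyperbolic fixed point of a $C^1$ local diffeomorphism, with at least one expanding direction. The points whose forward orbits stay in a sufficiently small neighborhood of $z$ lie in a $C^1$ submanifold of positive codimension.*

**Lemma 4.3.** *The set $\mathcal S$ is compact, and every $Q\in\mathcal S$ satisfies*
$$\operatorname{dist}(q_i,\mathcal M)\le\varepsilon:=C\delta\sqrt{\log(1/h)}\quad\text{for all } i.$$
*On $\mathcal S$ we have $|\nabla^2G|\le L$, and $\nabla^2G$ is $L$-Lipschitz along segments contained in $\mathcal S$. If every $q_i$ is within $\delta$ of $P$, then $G(Q)\le I^2/4$.*

*Proof.* The function $u:\mathbb R^n\to(0,\infty]$ is continuous and is infinite outside a bounded set, so $\mathcal S$ is compact. On $\mathcal S$ we have $u(q_i)\le\log(I^2/\delta)\le C\log(1/h)$. Lemma 3.1(a) gives the distance bound.

Let $m=2,3$. By Lemma 3.1(b), the $m$-th derivative of the first sum in (2) is at most $CI^2(\log(1/h)/\delta)^m$ on $\mathcal S$. By (1) and (4), that of the second sum is at most $Cr^{2-d-m}\le C_\theta I/\delta$. Their total is below $L$ for small $h$.

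Finally, $u\le C$ within distance $\delta$ of $P$, by Lemma 3.1(b), and $K\le2\ell r^{1-d}$. So for such configurations $G(Q)\le CI\delta+C_\theta I^{2-1/d}\le I^2/4$. ∎

**Theorem 4.4 (Convergence).** *Almost surely, Algorithm 1 converges to a nondegenerate local minimizer of $G_\zeta$ in $\mathcal S$, at an eventually linear rate.*

*Proof.* The function $\langle\zeta,\cdot\rangle$ varies on $\mathcal S$ by at most $Cr\sqrt I\le I^2/4$. Hence every $Q\in\mathcal S$ with $G_\zeta(Q)\le G_\zeta(Q^{(0)})$ satisfies $G(Q)\le I^2/2$. Since $\gamma L\le1/2$, the function $G_\zeta$ does not increase along a step as long as the step remains in $\mathcal S$. So no step reaches the boundary of $\mathcal S$, and
$$G_\zeta(Q^{(t+1)})\le G_\zeta(Q^{(t)})-\tfrac\gamma2|\nabla G_\zeta(Q^{(t)})|^2 .$$
The gradients and the step lengths therefore tend to zero.

The map $\nabla G$ is $C^1$ between spaces of equal dimension. By Sard's theorem, almost every $\zeta$ is a regular value. Then the critical points of $G_\zeta$ in $\mathcal S$ are nondegenerate and finite in number. All accumulation points of the iterates are critical, and the steps tend to zero, so the iterates converge to one critical point.

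The derivative of $\mathrm{id}-\gamma\nabla G_\zeta$ has eigenvalues in $[1/2,3/2]$ in the interior of $\mathcal S$. The map is thus a local diffeomorphism there, and preimages of null sets are null. Theorem 4.2 applies at each critical point whose Hessian has a negative eigenvalue. The starting points attracted to such a point lie in a countable union of null sets. Since $Q^{(0)}$ has a density and is independent of $\zeta$, the Hessian at the limit is almost surely positive definite. Near that limit the iteration is a contraction. ∎

### 4.2 Quasi-Uniformity of Stable Configurations

In proving (7) we may assume that $\mathcal M$ is $C^\infty$. Indeed, $G$ depends on $\mathcal M$ only through $d$, our hypotheses persist under small $C^k$ perturbations of $\mathcal M$, and the constants are uniform.

Let $H$ be the trace of the second fundamental form, so that
$$\Delta_{\mathcal M}f=\operatorname{tr}_{T_x\mathcal M}\nabla^2f+\langle H,\nabla f\rangle .$$
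We use the following standard consequences of positive reach (see [19]).

- The second fundamental form is bounded by $1/\tau$. So $|H|\le d/\tau$, and the curvature is bounded.
- For $x,y\in\mathcal M$, the component of $x-y$ normal at $x$ has length at most $|x-y|^2/(2\tau)$.
- For $y\in\mathcal M$ and $t\le\tau/2$, the volume of $\mathcal M\cap B(y,t)$ is comparable to $t^d$. It equals $1+O(t)$ times the volume of a $d$-ball of radius $t$.

In particular, the geodesic diameter of $\mathcal M$ is at most $C$. Integrating the last fact against $-\eta'(t)$ gives, for $y\in\mathcal M$,
$$c\ell^2\le\int_{\mathcal M}K(x-y)\,dx=(1+O(\ell))\,\kappa_0\le C\ell^2,\qquad \kappa_0:=\int_{\mathbb R^d}\eta(|\xi|)\,d\xi\asymp\ell^2. \tag{8}$$

**Lemma 4.5.** *Let $x,y\in\mathcal M$ and $t=|x-y|$, and put $F(t)=\ell^{-1}\max(t,r)^{1-d}\mathbf 1_{t<\ell}$. With the Laplacian taken in $x$,*
$$-2d\,r^{-d}\mathbf 1_{t\le r}\le\Delta_{\mathcal M}K(x-y)\le6F(t)-\tfrac12r^{-d}\mathbf 1_{t\le r/2}, \tag{9}$$
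$$\Delta_{\mathcal M}K(x-y)\ge\ell^{-2}K(x-y)\qquad\text{if } t\ge r. \tag{10}$$

*Proof.* All terms vanish for $t\ge\ell$, and the case $t=0$ follows by continuity. Let $0<t<\ell$, and put $\omega=|(x-y)^\perp|/t$. Differentiating $\nabla K(z)=-a(|z|)z$ gives
$$\Delta_{\mathcal M}K=-(1-\omega^2)t^{1-d}\chi'(t)-t^{-d}\chi(t)\big(d\omega^2+\langle H,x-y\rangle\big).$$
By the upper bound for $\ell$ in (3), we have $\omega^2\le1/16$ and
$$\big|d\omega^2+\langle H,x-y\rangle\big|\le\frac{3dt^2}{4\tau^2}\le\frac{3t}{16\ell}.$$
Substituting $\chi'$, we find a number $\kappa\in[1,3]$ such that
$$\Delta_{\mathcal M}K=\frac\kappa\ell\,t^{1-d}\alpha(t)\Big(1-\frac t\ell\Big)-\frac{2d(1-\omega^2)}{r^d}\Big(1-\frac{t^d}{r^d}\Big)_+\Big(1-\frac t\ell\Big)^2 .$$
Now (9) follows from $t^{1-d}\alpha(t)\le2\max(t,r)^{1-d}$ and $r\le\ell/2$. For $t\ge r$ the second term vanishes, $\alpha(t)=1$, and $\eta(t)\le\ell\,t^{1-d}(1-t/\ell)$. This gives (10). ∎

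For a configuration $X=(x_i)\in\mathcal M^I$, define the potentials
$$V=\frac1I\sum_{i'}K(\cdot-x_{i'}),\qquad V_i=\frac1I\sum_{i'\ne i}K(\cdot-x_{i'}).$$
They have the same gradient at $x_i$. We measure the largest density of $X$ at the scales $r$ and $\ell$ by
$$N=\max_i\#\{i':|x_i-x_{i'}|\le r/2\},\qquad D=\frac N{Ir^d}=N\theta^{-d},\qquad \mu=\ell^{-2}\max_{\mathcal M}V .$$
Thus $D\ge1$, and $\mu\ge c$ by (8). The configuration is $r/2$-separated exactly when $N=1$.

**Lemma 4.6.** *For $x\in\mathcal M$, the sums $S_m(x)=I^{-1}\sum_i\max(|x-x_i|,r)^{2-d-m}$ satisfy*
$$S_1\le CD^{1-1/d},\qquad S_2\le CD\log(1/r),\qquad S_3\le CD/r .$$
*Also $|\Delta_{\mathcal M}V|\le CD$. If $N\ge2$, then for some $i$,*
$$\Delta_{\mathcal M}V_i(x_i)\le CD^{1-1/d}\mu^{1/d}-D/4. \tag{11}$$

*Proof.* For $t\ge r$, the points of $X$ in $\bar B(x,t)$ can be covered by $C(t/r)^d$ closed balls of radius $r/2$ centered in $X$. So there are at most $CN(t/r)^d$ of them. The distance $t_j$ from $x$ to its $j$-th nearest point therefore satisfies
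$$\max(t_j,r)\ge c\,r\max(1,j/N)^{1/d}.$$
Summing over $j$ gives the three bounds. It also shows that the nearest $\beta I$ points contribute at most $CD^{1-1/d}\beta^{1/d}$ to $S_1$.

Let $\beta$ be the fraction of points in $B(x,\ell)$. We have just seen that $\beta\le CD\ell^d$. Also $\beta\le C\mu\ell^d$, because $\eta\ge c\ell^{2-d}$ on $[0,\ell/2]$, and $\mathcal M\cap B(x,\ell)$ is covered by $C$ balls of radius $\ell/2$ centered on $\mathcal M$. Hence
$$\frac1I\sum_iF(|x-x_i|)\le CD^{1-1/d}\min(D,\mu)^{1/d}.$$
With (9), this gives $|\Delta_{\mathcal M}V|\le CD$. At an index $i$ attaining $N\ge2$, the negative term on the right of (9) contributes $-(N-1)/(2Ir^d)\le-D/4$. This proves (11). ∎

We need one elliptic estimate. It combines the Harnack inequality, the interior $W^{2,p}$ estimate and Morrey's embedding [22, Theorems 8.17, 8.18 and 9.11].

**Theorem 4.7.** *Let $\Delta_g$ be the Laplacian of a smooth metric on $B_3\subset\mathbb R^d$ whose matrix has eigenvalues in $[1/2,2]$ and $1$-Lipschitz entries. Every nonnegative $f\in C^2(B_3)$ satisfies*
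$$\|f\|_{C^{1,1/2}(B_1)}\le C(d)\Big(\inf_{B_1}f+\sup_{B_3}|\Delta_gf|\Big).$$

The next theorem is the core of the paper. In particular, it applies to every local minimizer of the repulsion energy on $\mathcal M^I$, where $\nabla_{\mathcal M}V_i(x_i)=0$ and $\Delta_{\mathcal M}V_i(x_i)\ge0$.

**Theorem 4.8 (No clusters and no holes).** *Fix $A\ge1$, and allow all constants, including $\theta_0$ and $I_0$, to depend on $A$. Suppose that $X\in\mathcal M^I$ satisfies*
$$|\nabla_{\mathcal M}V_i(x_i)|\le A\theta^{-1}Dr,\qquad \Delta_{\mathcal M}V_i(x_i)\ge-A-D/8\qquad\text{for all } i. \tag{12}$$
*Then $N=1$, and every $y\in\mathcal M$ satisfies $\operatorname{dist}(y,X)\le C_\theta r$ and $|\nabla_{\mathcal M}V(y)|\le C_\theta r$.*

*Proof.* The proof has four steps.

**1. The potential controls the density.** If $N\ge2$, then (11) and (12) give $D/8\le A+CD^{1-1/d}\mu^{1/d}$. Since $\mu\ge c$,
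$$N\ge2\quad\Longrightarrow\quad D\le C\mu. \tag{13}$$
If $N=1$, then $D=\theta^{-d}$. In both cases $D\le C_\theta\mu$.

Put $v=V/\mu$ and $Z=\{x\in\mathcal M:\operatorname{dist}(x,X)\le r\}$. By Lemma 4.6, (12) and (10),
$$\max_{\mathcal M}v=\ell^2,\qquad |\Delta_{\mathcal M}v|\le C_\theta,\qquad |\nabla_{\mathcal M}v(x_i)|\le C_\theta r,\qquad \Delta_{\mathcal M}v\ge\ell^{-2}v\ \text{ on }\mathcal M\setminus Z. \tag{14}$$
Define
$$\Gamma=\max\Big(r,\ \max_Z|\nabla_{\mathcal M}v|\Big).$$
The intrinsic Hessian of $v$ is bounded by $C(S_1+S_2)/\mu\le C_\theta\log(1/r)$. Hence $\Gamma\le C_\theta r\log(1/r)$. By (3), both $\Gamma$ and $\Gamma/\ell^2$ are as small as we wish when $I_0$ is large.

**2. Every hole has radius $O(\Gamma)$.** Fix $y\in\mathcal M$, and let $\varrho$ be the geodesic distance from $y$. Set
$$s=16d\,\Gamma,\qquad \phi(t)=2\Gamma\sqrt{t^2+s^2}.$$
For $t>0$ we have $0\le\phi'\le2\Gamma$, and both $\phi''(t)$ and $\phi'(t)/t$ are at most $2\Gamma/s$. Let $z$ maximize $v-\phi\circ\varrho$ on $\mathcal M$. Comparing with a maximum point of $v$ gives
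$$v(z)\ge\ell^2-C\Gamma\ge\ell^2/2. \tag{15}$$
We claim that
$$|\nabla_{\mathcal M}v(z)|=\phi'(\varrho(z)),\qquad \Delta_{\mathcal M}v(z)\le\frac{4d\,\Gamma}s+C\Gamma<\frac12. \tag{16}$$

If $z=y$, then $\phi\circ\varrho$ is smooth near $z$, with zero gradient and Laplacian $2d\Gamma/s$ at $z$. So (16) holds.

If $z\ne y$, we use Calabi's device (see [23]). Let $y'$ be the midpoint of a shortest geodesic from $y$ to $z$, and put
$$\tilde\varrho=\varrho(z)/2+\operatorname{dist}_{\mathcal M}(y',\cdot).$$
The point $z$ is not in the cut locus of $y'$, so $\tilde\varrho$ is smooth near $z$ and has unit gradient. Laplacian comparison gives $\Delta_{\mathcal M}\tilde\varrho(z)\le2(d-1)/\varrho(z)+C$. Moreover $\tilde\varrho\ge\varrho$, with equality at $z$. So $z$ also maximizes $v-\phi\circ\tilde\varrho$, and the first and second derivative tests give (16).

If $z\notin Z$, then (14) and (15) give $\Delta_{\mathcal M}v(z)\ge1/2$, contradicting (16). Thus $z\in Z$. Then $\phi'(\varrho(z))\le\Gamma$, which means $\varrho(z)\le s/\sqrt3$. Consequently
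$$\operatorname{dist}(y,X)\le s+r. \tag{17}$$

**3. In fact $\Gamma\le C_\theta r$.** The maximality of $z$ gives $v\le v(z)+2\Gamma\varrho$ on $\mathcal M$. For $|\xi|<3$ we have $\varrho(\psi_y(s\xi))\le4s$. So the function
$$f(\xi)=s^{-2}\big[v(z)+8\Gamma s-v(\psi_y(s\xi))\big]$$
is nonnegative on $B_3$. It is at most $1$ at the point of $B_1$ corresponding to $z$. The rescaled metric satisfies the hypotheses of Theorem 4.7, since $s$ is small, and $|\Delta_gf|\le C_\theta$ by (14). Hence $\|f\|_{C^{1,1/2}(B_1)}\le C_\theta$. Scaling back, for $x\in\mathcal M$ with $|x-y|\le r$,
$$|\nabla_{\mathcal M}v(y)|\le C_\theta s,\qquad |\nabla_{\mathcal M}v(x)|\le2|\nabla_{\mathcal M}v(y)|+C_\theta\sqrt{sr}. \tag{18}$$

The point $y$ was arbitrary. Apply the second inequality with $y=x_i$, for each $i$. By (14) we obtain $\Gamma\le C_\theta r+C_\theta\sqrt{\Gamma r}$, so $\Gamma\le C_\theta r$. Now (17) and (18) give, for all $y\in\mathcal M$,
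$$\operatorname{dist}(y,X)\le C_\theta r,\qquad |\nabla_{\mathcal M}V(y)|\le C_\theta\mu r. \tag{19}$$

**4. There are no clusters.** By (8), the mean of $V$ on $\mathcal M$ is at most $C\ell^2$. By (19),
$$\mu\ell^2=\max_{\mathcal M}V\le C\ell^2+C_\theta\mu r .$$
For large $I_0$ we have $C_\theta r\le\ell^2/2$. So $\mu\le C$, with a constant independent of $\theta$. If $N\ge2$, then (13) gives $2\theta^{-d}\le D\le C$, which is false once $\theta_0$ is small. Thus $N=1$, and (19) completes the proof. ∎

### 4.3 Order of Approximation

We now transfer Theorem 4.8 to points that are held near $\mathcal M$ only by the data.

*Proof of Theorem 4.1.* By Theorem 4.4, it remains to prove (7) for a stable $Q$. Write $q_i=x_i+\nu_i$, where $x_i$ is the nearest point of $\mathcal M$. We verify (12) for $X=(x_i)$, with $A$ independent of $\theta$.

**1. Projection has little effect on the repulsion.** By Lemma 4.3, $|\nu_i|\le\varepsilon$. By (4),
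$$\frac\varepsilon r\log(1/r)\le C_\theta h\log^{3/2}(1/h),$$
which is as small as we wish when $h_0$ is small. In particular, $\varepsilon\le r/8$.

Let $W_i=I^{-1}\sum_{i'\ne i}K(\cdot-q_{i'})$. The vectors $q_i-q_{i'}$ and $x_i-x_{i'}$ differ by at most $2\varepsilon\le r/4$. So (1) and Lemma 4.6 give
$$\begin{aligned}
|\nabla W_i(q_i)|&\le CS_1(x_i)\le CD^{1-1/d},\\
|\nabla W_i(q_i)-\nabla V_i(x_i)|&\le C\varepsilon D\log(1/r),\\
|\nabla^2W_i(q_i)-\nabla^2V_i(x_i)|&\le C\varepsilon D/r .
\end{aligned} \tag{20}$$

**2. The attraction is weak along the manifold.** Stability and (20) give
$$\delta e^{u(q_i)}|\nabla u(q_i)|\le r+CD^{1-1/d}.$$
By Lemma 3.1(c), either $u(q_i)\le C$ or $\delta|\nabla u(q_i)|\ge1$. In both cases, using also Lemma 3.1(a),
$$e^{u(q_i)}\le CD^{1-1/d},\qquad (1+|\nu_i|/\delta)^2\le C\log(2D). \tag{21}$$
Put $\Psi_i(\xi)=\delta\exp u(\psi_{x_i}(\xi)+\nu_i)$. For $m=1,2$, Lemma 3.1(b) yields
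$$|\nabla^m\Psi_i(0)|\le C\delta h^{-m}D^{1-1/d}\log^m(2D)\le C\delta h^{-m}D^{1-1/(2d)}. \tag{22}$$

**3. The projected points satisfy (12).** Let $\mathcal G_i(\xi)$ be the value of $G$ when $q_i$ is replaced by $\psi_{x_i}(\xi)+\nu_i$. Up to an additive constant,
$$\mathcal G_i(\xi)=\Psi_i(\xi)+W_i(\psi_{x_i}(\xi)+\nu_i).$$
By stability, $|\nabla\mathcal G_i(0)|\le r$ and
$$\Delta\mathcal G_i(0)=\operatorname{tr}_{T_{x_i}\mathcal M}\nabla_i^2G+\langle H,\nabla_iG\rangle\ge-C .$$
Combine these bounds with (20), (22), (4) and $\delta\le h^2$. For small $h_0$,
$$|\nabla_{\mathcal M}V_i(x_i)|\le r+CD\delta/h+Dr\le C\theta^{-1}Dr,$$
$$\Delta_{\mathcal M}V_i(x_i)\ge-C-CD^{1-1/(2d)}-D/16\ge-C-D/8 .$$
The last step uses Young's inequality. This is (12), with $A$ independent of $\theta$.

**4. Conclusion.** Theorem 4.8 gives $N=1$, so $D=\theta^{-d}$. Then (21) gives $|\nu_i|\le C_\theta h^k$. Furthermore $|q_i-q_{i'}|\ge r/2-2\varepsilon\ge r/4$ for $i\ne i'$, and $\operatorname{dist}(y,Q)\le C_\theta r+\varepsilon$ for all $y\in\mathcal M$. These are the bounds (7). ∎

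### 4.4 Rate of Convergence

Theorem 4.4 does not bound the time spent near saddle points. Stability can be checked one point at a time, which leads to a deterministic variant with a global bound.

> **Algorithm 2.** Start from any $I$ points of $P$, with repetitions allowed. While some index $i$ violates Definition 2, move $q_i$ as follows.
> 1. If $|\nabla_iG|>r$, move it a distance $r/L$ in the direction $-\nabla_iG$.
> 2. Otherwise, choose a unit vector $e$ with $e^{\mathsf T}(\nabla_i^2G)e<-1$ and $\langle e,\nabla_iG\rangle\le0$, and move it by $e/L$.

**Theorem 4.9 (Rate of convergence).** *Algorithm 2 stops after at most $I^6h^{-6k-2}$ moves, and its output satisfies (7).*

*Proof.* Consider a move, up to a length $t$ for which it remains in $\mathcal S$. By Lemma 4.3, the change in $G$ is at most $-rt+Lt^2/2$ in the first case, and at most $-t^2/2+Lt^3/6$ in the second. Both expressions are negative for positive $t$ up to the prescribed length. Hence $G$ stays at most $I^2/4$, and no move leaves $\mathcal S$.

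By (4), $r^2L\ge1$, so each move lowers $G$ by at least $1/(3L^2)$. Since $G\ge0$, there are at most $I^2L^2$ moves. The output is stable, and Theorem 4.1 applies. ∎

### 4.5 Uniqueness of the Limiting Distribution

Different starting sets may lead to different local minimizers. Their distributions nevertheless agree asymptotically, whatever the sampling density of $P$.

**Theorem 4.10 (Equidistribution).** *For every stable $Q$ and every $1$-Lipschitz function $f$ on $\mathbb R^n$,*
$$\Big|\frac1I\sum_if(q_i)-\frac1{\operatorname{vol}\mathcal M}\int_{\mathcal M}f\Big|\le C_\theta\Big(\ell+\frac r{\ell^2}\Big).$$
*For $\ell=r^{1/3}$, the right side is $O(I^{-1/(3d)})$.*

*Proof.* As before we may take $\mathcal M$ smooth. Subtract a constant so that $\int_{\mathcal M}f=0$. Then $|f|\le C$ on $\mathcal M$. By Theorem 4.8, the potential $V$ of the projected points varies by at most $C_\theta r$ on $\mathcal M$. Hence $|\int_{\mathcal M}fV|\le C_\theta r$.

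On the other hand, $K$ is supported in the ball of radius $\ell$, so (8) gives
$$\int_{\mathcal M}fV=\kappa_0\Big(\frac1I\sum_if(x_i)+O(\ell)\Big).$$
Divide by $\kappa_0\ge c\ell^2$, and use $|q_i-x_i|\le\ell$. ∎

### 4.6 Complexity of an Iteration

The tensors $\Phi_j$ need not be formed, since
$$\langle\Phi_j(x),\Phi_j(y)\rangle=\sum_{l=0}^{k-1}\langle x-p_j,y-p_j\rangle^l .$$
Let $\mathbf K_j$ be the Gram matrix of the vectors $\Phi_j(p)$, $p\in P_j$, and let $\mathbf k_j(q)$ list their inner products with $\Phi_j(q)$. The Woodbury identity gives
$$\delta^2u_j(q)=|\Phi_j(q)|^2-\mathbf k_j(q)^{\mathsf T}(\mathbf K_j+\delta^2\mathrm{Id})^{-1}\mathbf k_j(q).$$
These matrices have order at most $\rho(10k^2)^d$ and are inverted once. For fixed $d,k,\rho$, an iteration of Algorithm 1 therefore takes $O(nI(I+J))$ arithmetic operations, even with exhaustive neighbor search. This is linear in the ambient dimension. With the smallest $\ell$ allowed by (3), each point of a stable configuration interacts with only $O(\sqrt I\log^dI)$ others.

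## 5 Discussion and Future Directions

For the cost (2), approximate local stability forces a reconstruction that is accurate, separated and free of holes. The theorem covers downsampling and, for $k\ge3$, upsampling down to a spacing of order $h^{k-1}$.

The results concern the modified cost, and we report no numerical experiments. Unlike the $L_1$-median of [1], our attraction is not designed for gross outliers. The constants may grow rapidly with $d$, and the exponents in Theorem 4.9 are not optimized. It remains open whether the interaction radius can be reduced to a constant multiple of the point spacing, and whether the covering argument extends to manifolds with boundary or of varying dimension.
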